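\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bX}{\bar{X}}
\newcommand{\lo}{\underline{m}}
\newcommand{\hi}{\overline{m}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}

\title{Generic Ranks and Stable Degeneracy in Maximal Clique Decomposition for Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

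\begin{abstract}
The maximal clique decomposition replaces a sparse Semidefinite Program (SDP) by one with a small block for each clique. It is known to be primal degenerate when the solution has low rank. We ask which ranks the blocks can have when the data are generic on a chordal pattern with $n$ vertices. We show that the ranks are always described by a rooted subtree of a fixed tree with $n$ nodes. A subtree occurs on an open set of data if and only if it satisfies two inequalities, which reduce to Pataki's for a dense pattern. It follows that, for a nondegenerate and strictly complementary SDP, only two causes of degeneracy in the decomposition survive perturbation: low rank, and a bottleneck in the clique tree. For MAXCUT with random weights on chordal graphs of bounded degree, merging cliques up to size $O(\log n)$ removes the degeneracy with high probability, and this order is optimal.
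\end{abstract}

\section{Introduction}

A semidefinite program (SDP) minimizes a linear function of an $n\times n$ positive semidefinite matrix subject to $m$ linear equations. For generic dense data its solution is well understood. Alizadeh et al~\cite{AHO97} showed that it is unique, strictly complementary and nondegenerate. Its rank $r$ lies in the \emph{Pataki range}~\cite{AHO97,Pat00,NRS10},
\begin{equation}\label{pataki}
\binom{r+1}{2}\le m\le\binom{n+1}{2}-\binom{n-r+1}{2}.
\end{equation}

Large SDPs are usually sparse, and sparse data form a null set about which these results say nothing. The \emph{conversion approach} of Fukuda et al~\cite{Fuk01} and Nakata et al~\cite{Nak03} embeds the sparsity pattern in a chordal graph, keeps one matrix block for each maximal clique, and equates the blocks where they overlap. Raghunathan and Knyazev~\cite{RK15} proved that the resulting SDP is primal degenerate if the rank of the solution is smaller than the size of some overlap. They also gave conditions for non-unique multipliers, and observed in an example that the Schur complement matrix of an Interior Point Method (IPM) has condition number of order $1/\mu^2$ rather than $1/\mu$. Kungurtsev and Marecek~\cite{KM18} took up these difficulties in the design of a pre-processor.

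The condition in~\cite{RK15} is sufficient but not necessary, because different blocks may have different ranks. This suggests the following question. \emph{Which vectors of block ranks occur for generic sparse data, and hence when is the conversion degenerate in a way that no small perturbation removes?}

Earlier results on the rank of sparse SDPs, such as those of E.-Nagy et al~\cite{ELV14} and Tang and Toh~\cite{TT24}, bound the smallest optimal rank in the worst case. Qi~\cite{Qi09} related chordality to nondegeneracy for completion problems whose blocks are positive definite. The genericity theorems of Pataki and Tun\c{c}el~\cite{PT01} and Drusvyatskiy et al~\cite{DIL16} apply to sparse cones and give uniqueness and strict complementarity, but they do not identify the faces that occur. More recently, the rank of the whole solution of random SDPs was studied in~\cite{BN26,Rand26}. We know of no earlier description of the generic block ranks.

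\subsection{Our Contribution}

We attach to a connected chordal graph on $n$ vertices a rooted tree with $n$ nodes, its \emph{connectivity tree}. A node $B$ of level $k(B)=k$ is a maximal group of cliques of size at least $k$ that are linked by overlaps of size at least $k$. Let $n(B)$ be the number of vertices it covers.

Our main result (Theorems~\ref{thm:ranks} and~\ref{thm:occur}) is the following. For any constraint matrices and almost all costs and right hand sides, there is a rooted subtree $\cI$ such that the rank of each block is the number of nodes of $\cI$ containing its clique. A given $\cI$ occurs on an open set of data if and only if
\begin{equation}\label{range}
\lo(\cI):=\sum_{B\in\cI}k(B)\;\le\;m\;\le\;\sum_{B\in\cI}\bigl(n(B)-k(B)+1\bigr)=:\hi(\cI).
\end{equation}
For a complete graph the connectivity tree is a path, and \eqref{range} is \eqref{pataki}. The key step is Lemma~\ref{lem:generic}(c), which implies that the rank cannot change across a singular overlap. We draw four consequences.
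\begin{enumerate}[(i)]
\item Suppose the original SDP is nondegenerate and strictly complementary. Degeneracy of the conversion survives perturbation exactly when the condition of~\cite{RK15} holds or the clique tree has a bottleneck (Theorem~\ref{thm:stable}).
\item There are explicit and sharp thresholds on $m$ below which the conversion is almost always degenerate, and above which it almost never is (Theorem~\ref{thm:threshold}).
\item The subtree $\cI$ determines the dimension of the set of multipliers and whether the condition number has order $1/\mu^2$ (Theorem~\ref{thm:cond}).
\item For random MAXCUT on chordal graphs of bounded degree, blocks of size $O(\log n)$ suffice for primal nondegeneracy, and this order can be necessary (Theorem~\ref{thm:maxcut}).
\end{enumerate}
Throughout, ``generic'' refers to data on the chordal pattern, including any fill-in entries. An example shows that this cannot be relaxed.

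In \S\ref{sec:decomp} and \S\ref{sec:conv} we set up the decomposition and the conversion. The main result is proved in \S\ref{sec:ranks} and its consequences in \S\ref{sec:degen}. Examples are given in \S\ref{sec:examples} and open questions in \S\ref{sec:concl}.

\subsection{Notation}

We write $\Sy^n$ for the real symmetric matrices, $\Sy^n_+$ for the positive semidefinite ones, $A\bullet B$ for the trace inner product, and $\tau(a)=a(a+1)/2$. For $T\subseteq\{1,\dots,n\}$, $q_T$ and $X_{TT}$ denote the corresponding subvector and principal submatrix. Vectors and matrices indexed by $T$ are padded with zeros when needed, so that $\R^T\subseteq\R^n$. For a subspace $U$, $\Sym(U)$ is the space of symmetric matrices with range in $U$. If $X\succeq0$, then $\ker X_{TT}=\ker X\cap\R^T$, and $\rank X_{TT}$ is the rank of the rows of $X$ indexed by $T$. ``Almost all'' refers to Lebesgue measure.

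For a graph $\G$ on $\{1,\dots,n\}$, $\Sy(\G)$ is the space of symmetric matrices supported on the diagonal and the edges. Its dimension is $D$, and $\pi:\Sy^n\to\Sy(\G)$ is the orthogonal projection.

\subsection{Background on Graph Theory~\cite{BP93}}

Unless stated otherwise, $\G$ is connected and chordal with maximal cliques $\C_1,\dots,\C_\ell$. We fix a \emph{clique tree} $\cT$, that is, a tree on these cliques in which the cliques containing any given vertex form a subtree. Each edge $(s,t)$ of $\cT$ has a fixed orientation and an \emph{overlap} $\C_{st}=\C_s\cap\C_t$. Put $n_s=|\C_s|$ and $n_{st}=|\C_{st}|$. Sums over $st$ run over the edges of $\cT$.

The overlap $\C_{st}$ separates, in $\G$, the remaining vertices on the two sides of the edge $(s,t)$. A tree has one more node than edges. Applying this to the cliques containing each vertex or edge of $\G$ gives
\begin{equation}\label{euler}
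n(B)=\sum_{s\in B}n_s-\sum_{st\in B}n_{st},\qquad D=\sum_s\tau(n_s)-\sum_{st}\tau(n_{st}),
\end{equation}
where $B$ is any subtree of $\cT$ and $n(B)$ is the number of vertices it covers.

\section{Maximal Clique Decomposition in SDP}\label{sec:decomp}

We study the problem
\begin{equation}\label{sdp}
\min_{X\succeq0}\;A_0\bullet X\quad\text{s.t.}\quad A_p\bullet X=b_p,\quad p=1,\dots,m,
\end{equation}
where $A_0,\dots,A_m\in\Sy(\G)$, $m\ge1$, and $A_1,\dots,A_m$ are linearly independent. Let $\cL$ be the span of $A_1,\dots,A_m$ and write the constraints as $\cA X=b$. Only $\bX=\pi(X)$ enters the objective and the equations. The cones $\cK=\pi(\Sy^n_+)$ and $\cK^*=\Sy(\G)\cap\Sy^n_+$ are closed, have interior points, and are dual to each other in $\Sy(\G)$.

\begin{lemma}[\cite{GJSW84,Dan92,AHMR88}]\label{lem:chordal}
\begin{enumerate}[(a)]
\item A matrix $\bX\in\Sy(\G)$ lies in $\cK$ if and only if all its blocks $X_s=\bX_{\C_s\C_s}$ are positive semidefinite. In that case $\bX=\pi(X)$ for some $X\succeq0$ of rank $\max_s\rank X_s$.
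\item Every $S\in\cK^*$ is a sum $\sum_sS_s$ with $S_s\succeq0$ supported on $\C_s\times\C_s$.
\end{enumerate}
\end{lemma}

We call $(\bX,S)\in\cK\times\cK^*$ an \emph{optimal pair} if
\[
\cA\bX=b,\qquad S\in A_0+\cL,\qquad \bX\bullet S=0.
\]
If one exists, the optimal pairs form the product of the primal and dual optimal sets, which is convex. The solutions of \eqref{sdp} are then the matrices $X\succeq0$ for which $\pi(X)$ belongs to an optimal pair.

\section{Conversion Approach}\label{sec:conv}

Split each $A_p=\sum_sA_{s,p}$ with $A_{s,p}$ symmetric and supported on $\C_s\times\C_s$. The \emph{conversion SDP} is
\begin{equation}\label{conv}
\begin{aligned}
\min_{X_s\succeq0}\;&\sum_sA_{s,0}\bullet X_s\\
\text{s.t.}\;&\sum_sA_{s,p}\bullet X_s=b_p&&p=1,\dots,m,\\
&(X_s)_{\C_{st}\C_{st}}=(X_t)_{\C_{st}\C_{st}}&&(s,t)\in\cT.
\end{aligned}
\end{equation}
By Lemma~\ref{lem:chordal}(a) we may identify its feasible points with the feasible $\bX\in\cK$. A multiplier is a vector $u=(\alpha,\beta)$ with $\alpha\in\R^m$ and $\beta_{st}\in\Sym(\R^{\C_{st}})$. Define
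\[
W_s(u)=\sum_p\alpha_pA_{s,p}+\sum_{t:(s,t)\in\cT}\beta_{st}-\sum_{t:(t,s)\in\cT}\beta_{ts}.
\]
The dual slack matrices are $A_{s,0}-W_s(u)$, and $\sum_sW_s(u)=\sum_p\alpha_pA_p$.

For $\bX\in\cK$, let $r_s,r_{st}$ be the ranks and $U_s,U_{st}$ the kernels of its submatrices on $\C_s,\C_{st}$. If $\bX=\pi(X)$ with $X\succeq0$ and $U=\ker X$, then
\begin{equation}\label{Us}
U_s=U\cap\R^{\C_s},\qquad U_{st}=U\cap\R^{\C_{st}}.
\end{equation}

\begin{defn}[\cite{AHO97,RK15}]
The SDP \eqref{sdp} is primal nondegenerate at $X$ if $\cL\cap\Sym(\ker X)=\{0\}$. The conversion SDP is primal nondegenerate at $\bX$ if the space
\[
\cD=\{u\mid W_s(u)\in\Sym(U_s)\text{ for all }s\}
\]
is zero. We call $\delta=\dim\cD$ the deficiency of $\bX$.
\end{defn}

The next two lemmas are elementary linear algebra on the clique tree.

\begin{lemma}\label{lem:tree}
Let $U\subseteq\R^n$ be any subspace and define $U_s,U_{st}$ by \eqref{Us}. Matrices $W_s\in\Sym(U_s)$ sum to zero if and only if $W_s=W_s(0,\beta)$ with all $\beta_{st}\in\Sym(U_{st})$, and $\beta$ is then unique. Moreover,
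\begin{align*}
\dim\sum_s\Sym(U_s)&=\sum_s\tau(\dim U_s)-\sum_{st}\tau(\dim U_{st}),\\
\dim\sum_sU_s&=\sum_s\dim U_s-\sum_{st}\dim U_{st}.
\end{align*}
The same statements hold for every subtree of $\cT$.
\end{lemma}
\begin{proof}
The matrices $W_s(0,\beta)$ always sum to zero. Conversely, let $\sum_sW_s=0$ and let $s$ be a leaf with neighbor $t$. The vertices of $\C_s\setminus\C_t$ lie in no other clique, so the corresponding rows of $W_s$ vanish. Thus $W_s\in\Sym(U_{st})$, and the multiplier on this edge must be $\pm W_s$ according to the orientation. Replace $W_t$ by $W_t+W_s$, delete $s$, and continue by induction. This identifies the kernel of the summation map and gives the first formula. The same argument for vectors gives the second.
\end{proof}

Taking $U=\R^n$ shows that $u\mapsto(W_s(u))_s$ is injective. It also shows that every family of symmetric blocks with sum in $A_0+\cL$ has the form $A_{s,0}-W_s(u)$. For $\bX\in\cK$, let $\Pi_s$ be the orthogonal projector onto $U_s$ and put
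\[
\Phi=\{\Delta\in\Sy(\G)\mid\Delta_{\C_s\C_s}U_s=0\text{ for all }s\},\qquad\Psi=\sum_s\Sym(U_s).
\]
These two spaces are orthogonal to each other.

\begin{lemma}\label{lem:faces}
Let $\bX\in\cK$.
\begin{enumerate}[(a)]
\item $\dim\Phi=\sum_s\tau(r_s)-\sum_{st}\tau(r_{st})$.
\item If $S\in\cK^*$ and $\bX\bullet S=0$, then $S=\sum_sS_s$ with $0\preceq S_s\in\Sym(U_s)$. If $\bX'\in\cK$ and $\bX'\bullet\sum_s\Pi_s=0$, then $\bX'\in\Phi$.
\item $\delta\ge\sum_{st}\tau(n_{st}-r_{st})$, with equality if $\cL\cap\Psi=\{0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The block of $\Delta$ on $\C_s$ must lie in $\Sym(\range X_s)$, of dimension $\tau(r_s)$. Restriction to $\C_{st}$ maps this space onto $\Sym(\range\bX_{\C_{st}\C_{st}})$, of dimension $\tau(r_{st})$. Choose the blocks one at a time, moving outward from a root. A new clique $t$ attached to $s$ then adds $\tau(r_t)-\tau(r_{st})$ free parameters.

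(b) Decompose $S$ by Lemma~\ref{lem:chordal}(b). The terms $X_s\bullet S_s$ are nonnegative with sum zero, so $X_sS_s=0$. In the same way $X'_s\Pi_s=0$.

(c) By Lemma~\ref{lem:tree}, the elements of $\cD$ with $\alpha=0$ are those with all $\beta_{st}\in\Sym(U_{st})$. Every $u\in\cD$ satisfies $\sum_p\alpha_pA_p\in\cL\cap\Psi$, so $\alpha=0$ when this intersection is zero.
\end{proof}

\subsection{Intuition for Generic Ranks}

Lemma~\ref{lem:faces}(c) reduces degeneracy to a question about ranks. For arbitrary data this question is hard. Take a clique $\C$ and, for each triple $T\subset\C$, add a vertex adjacent to $T$ alone. Prescribe rank $3$ on $\C$ and rank $2$ or $4$ on each new clique. This prescribes which triples of Gram vectors of $\C$ are dependent. Every $\bX\in\cK$ is optimal for some instance with $m=D$. Deciding which rank vectors occur therefore contains the realization problem for planar point configurations, to which Mn\"ev's universality theorem applies~\cite{Mne88}.

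For generic data one expects far fewer possibilities. Suppose the Gram vectors of an overlap are dependent, while an adjacent clique spans an extra direction. Moving a dependent vector by $\epsilon$ in that direction changes entries of the clique to first order, but changes the overlap only to second order. The rest of the problem barely resists this move, so optimality seems to require a coincidence in the data. This is only a heuristic. The proof below works with the dual matrix and needs no description of the sets of fixed ranks.

\section{Generic Ranks of Conversion SDP}\label{sec:ranks}

We introduce the connectivity tree in \S\ref{sec:ctree}, study generic solutions in \S\ref{sec:generic}, and prove the main result in \S\ref{sec:main}.

\subsection{The Connectivity Tree}\label{sec:ctree}

\begin{defn}
For $k\ge1$, let $\cT_k$ be the subforest of $\cT$ formed by the cliques with $n_s\ge k$ and the edges with $n_{st}\ge k$. A component $B$ of level $k(B)=k$ is a connected component of $\cT_k$. Components of different levels are regarded as different. For $k\ge2$, the parent of $B$ is the component of level $k-1$ containing it. This defines the connectivity tree, whose root is $\cT_1=\cT$. An ideal is a set $\cI$ of components that is closed under taking parents. We write $r_s(\cI)$ for the number of members of $\cI$ that contain the node $s$ of $\cT$.
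\end{defn}

Thus a nonempty ideal is a rooted subtree. Two components are either nested or have no clique in common.

\begin{lemma}\label{lem:count}
Integers $0\le r_s\le n_s$ are of the form $r_s(\cI)$ for an ideal $\cI$ if and only if
\begin{equation}\label{balance}
\min(n_{st},r_s)=\min(n_{st},r_t)\quad\text{for all }(s,t)\in\cT.
\end{equation}
We have $\cI\subseteq\cI'$ if and only if $r_s(\cI)\le r_s(\cI')$ for all $s$. If $r_{st}$ denotes the common value in \eqref{balance}, then
\begin{gather*}
\sum_sr_s-\sum_{st}r_{st}=|\cI|,\qquad\sum_s\tau(r_s)-\sum_{st}\tau(r_{st})=\lo(\cI),\\
\sum_s\tau(n_s-r_s)-\sum_{st}\tau(n_{st}-r_{st})=D-\hi(\cI).
\end{gather*}
\end{lemma}
\begin{proof}
The components containing $s$ have levels $1,\dots,n_s$, and those in $\cI$ have levels $1,\dots,r_s(\cI)$. This proves the claim on inclusion. The first $n_{st}$ of them are the components containing the edge $(s,t)$. Hence both sides of \eqref{balance} count the members of $\cI$ containing that edge. Conversely, \eqref{balance} implies that the condition $r_s\ge k$ holds for all cliques of a component of level $k$ or for none. The components where it holds form the required ideal.

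For any function $f$, regrouping by components gives
\[
\sum_s\sum_{k=1}^{r_s}f(n_s,k)-\sum_{st}\sum_{k=1}^{r_{st}}f(n_{st},k)
=\sum_{B\in\cI}\Bigl(\sum_{s\in B}f(n_s,k(B))-\sum_{st\in B}f(n_{st},k(B))\Bigr).
\]
Take $f(a,k)$ equal to $1$, $k$ and $a-k+1$ in turn. Use \eqref{euler} and the identity $\sum_{k=1}^r(a-k+1)=\tau(a)-\tau(a-r)$.
\end{proof}

Taking $r_s=n_s$ shows that there are exactly $n$ components.

\subsection{Generic Solutions of Sparse SDPs}\label{sec:generic}

The two lemmas of this subsection hold for every graph $\G$, chordal or not. Parts (a) and (b) of the first, and the dimension count behind them, follow known lines~\cite{PT01,DIL16}. Part (c) is the new ingredient.

We use the following facts on semialgebraic sets~\cite{BCR98}. Such a set is a finite disjoint union of semialgebraic smooth manifolds. Semialgebraic maps do not increase dimension. If a semialgebraic map onto a set of dimension $a$ has all fibers of dimension at most (at least) $c$, its domain has dimension at most (at least) $a+c$.

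\begin{lemma}\label{lem:generic}
Fix $A_1,\dots,A_m$. For almost all $(A_0,b)\in\Sy(\G)\times\R^m$ such that \eqref{sdp} has an optimal solution, the following hold.
\begin{enumerate}[(a)]
\item There is exactly one optimal pair $(\bX,S)$.
\item There is an optimal $X$ with $\ker X=\range S$.
\item If $X_{TT}$ is singular for this $X$, and $j\notin T$ is adjacent to every vertex of $T$, then row $j$ of $X$ is a linear combination of the rows indexed by $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $S\in\cK^*$ and $T\subseteq\{1,\dots,n\}$ put
\begin{align*}
Q_T(S)&=\{q\in\ker S\mid q_T=0\},\\
Z(S)&=\{\Delta\in\Sy(\G)\mid q^\top\Delta q=0\text{ for all }q\in\ker S\}.
\end{align*}
Partition $\cK^*$ into finitely many semialgebraic smooth manifolds $M$, on each of which $\dim Z(S)$ and all $\dim Q_T(S)$ are constant. Take a smooth curve in $M$ through $S$ with velocity $\Delta$. Since $Q_T$ has constant dimension along the curve, each $q\in Q_T(S)$ extends to a smooth curve of vectors in $Q_T$. Differentiation gives a vector $\dot q$ with
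\begin{equation}\label{deriv}
\Delta q+S\dot q=0,\qquad\dot q_T=0.
\end{equation}
Taking $T=\emptyset$ and multiplying by $q^\top$ shows that the tangent space of $M$ at $S$ lies in $Z(S)$. Call $M$ \emph{full} if $\dim M=\dim Z(S)$, so that the two spaces are equal.

The cone $F(S)=\{\bX\in\cK\mid\bX\bullet S=0\}$ is generated by the matrices $\pi(qq^\top)$ with $q\in\ker S$. Its dimension is therefore $D-\dim Z(S)$. It follows that
\[
\Lambda=\{(\bX,S)\mid S\in\cK^*,\ \bX\in F(S)\}
\]
has dimension at most $D$. Let $\Lambda'\subseteq\Lambda$ consist of the pairs for which the manifold containing $S$ is not full, or $\bX$ is on the relative boundary of $F(S)$. The same count gives $\dim\Lambda'<D$.

Map $\Lambda$ to the $D$-dimensional space $\R^m\times(\Sy(\G)/\cL)$ by $(\bX,S)\mapsto(\cA\bX,S+\cL)$. The fiber over $(b,A_0+\cL)$ is the set of optimal pairs. The image of $\Lambda'$ and the set of points with infinite fiber both have dimension less than $D$. Discard the corresponding data, and also those with $b$ on the boundary of the convex set $\cA(\Sy^n_+)$. The discarded set has measure zero.

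A remaining instance with an optimal solution satisfies Slater's condition, so it has an optimal pair. The optimal pairs form a finite convex set, which proves (a). The relative interior of $F(S)$ is the image under $\pi$ of $\{X\succeq0\mid\range X=\ker S\}$, which proves (b).

For (c), take $w\neq0$ in $\ker X\cap\R^T$ and write $w=Sz$. The matrix
\[
\Delta=we_j^\top+e_jw^\top
\]
lies in $\Sy(\G)$ because $j$ is adjacent to all of $T$. It lies in $Z(S)$ because $w\perp\ker S$. The manifold containing $S$ is full, so $\Delta$ is tangent to it and \eqref{deriv} applies to every $q\in Q_T(S)$. Both $q$ and $\dot q$ vanish on $T$, so they are orthogonal to $w$. Multiplying \eqref{deriv} by $z^\top$ gives
\[
0=(z^\top w)q_j+z_j(w^\top q)+w^\top\dot q=(z^\top Sz)\,q_j.
\]
Since $S\succeq0$ and $Sz\ne0$, we conclude that $q_j=0$. Thus every vector of $\range X=\ker S$ that vanishes on $T$ also vanishes at $j$, which is (c).
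\end{proof}

The next lemma is a standard stability property.

\begin{lemma}\label{lem:stable}
Suppose an instance has exactly one optimal pair $(\bX,S)$. Then it is strictly feasible in both $\cK$ and $\cK^*$. All nearby data $(A_0,\dots,A_m,b)$ have optimal pairs, and these tend to $(\bX,S)$ as the perturbation tends to zero.
\end{lemma}
\begin{proof}
If $A_0+\cL$ misses the interior of $\cK^*$, separation gives a nonzero $\Delta\in\cK\cap\cL^\perp$ with $\Delta\bullet S\le0$. Then $(\bX+\Delta,S)$ is a second optimal pair. The primal side is symmetric. So there are strictly feasible points $\bX^\circ,S^\circ$, and they can be chosen continuously in nearby data. By conic duality, nearby data have optimal pairs $(\bX',S')$. From $(\bX'-\bX^\circ)\bullet(S'-S^\circ)=0$ we get
\[
\bX'\bullet S^\circ+\bX^\circ\bullet S'=\bX^\circ\bullet S^\circ.
\]
These pairs are therefore uniformly bounded, and each limit point is an optimal pair of the given instance.
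\end{proof}

\subsection{The Range of Ranks}\label{sec:main}

We can now prove the main result, beginning with necessity.

\begin{theorem}\label{thm:ranks}
Let $\G$ be connected and chordal, and fix $A_1,\dots,A_m$. For almost all $(A_0,b)$ such that \eqref{sdp} has an optimal solution, there is a unique optimal pair $(\bX,S)$ and an ideal $\cI$ with the following properties.
\begin{enumerate}[(a)]
\item $\rank\bX_{TT}=\min(|T|,r_s(\cI))$ for every $s$ and every $T\subseteq\C_s$.
\item $\rank S=n-|\cI|$, and \eqref{sdp} has a primal nondegenerate solution of rank $|\cI|$. It is the only solution if and only if $\cI$ is a chain, that is, has at most one member of each level.
\item $\lo(\cI)\le m\le\hi(\cI)$.
\item The deficiency is $\delta=\sum_{st}\tau\bigl(\max(0,n_{st}-r_s(\cI))\bigr)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\bX,S,X$ from Lemma~\ref{lem:generic}.

(a) If $T\subseteq\C_s$ and $X_{TT}$ is singular, Lemma~\ref{lem:generic}(c) applies to every $j\in\C_s\setminus T$ and gives $\rank X_{TT}=r_s$. So $\rank X_{TT}=\min(|T|,r_s)$ in all cases. Applying this to $T=\C_{st}$ from both sides gives \eqref{balance}, and Lemma~\ref{lem:count} provides $\cI$.

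(b) By Lemma~\ref{lem:faces}(b), $\range S\subseteq\sum_sU_s\subseteq\ker X=\range S$. By Lemmas~\ref{lem:tree} and~\ref{lem:count}, this space has dimension $n-|\cI|$. If $W\in\cL\cap\Sym(\ker X)$, then $(\bX,S+\epsilon W)$ is an optimal pair for small $\epsilon$, so $W=0$. Hence $X$ is primal nondegenerate.

The ideal is a chain exactly when $r_s=|\cI|$ for some $s$. In that case restriction to $\C_s$ is injective on $\ker S$. Every solution lies in $\Sym(\ker S)$ and is therefore determined by $X_s$. Otherwise, Lemma~\ref{lem:chordal}(a) gives a second solution, of rank $\max_sr_s<|\cI|$.

(c) If $\Delta\in\Phi\cap\cL^\perp$, then $\bX+\epsilon\Delta\in\cK$ for small $\epsilon$ by Lemma~\ref{lem:chordal}(a). This matrix is feasible and orthogonal to $S\in\Psi$, so $\Delta=0$ by uniqueness. Also $\cL\cap\Psi=\{0\}$, since $\Psi\subseteq\Sym(\ker X)$. Hence $\dim\Phi\le m\le D-\dim\Psi$. By Lemmas~\ref{lem:tree}--\ref{lem:count}, the two bounds are $\lo(\cI)$ and $\hi(\cI)$.

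(d) This follows from (a) and Lemma~\ref{lem:faces}(c).
\end{proof}

We say that such an instance has \emph{type} $\cI$. For example, if $\G$ is $k$-connected then all overlaps have size at least $k$, and there is one component of each level up to $k$. For generic data, a single singular submatrix on a clique of $k$ vertices then forces the whole solution to be unique and of rank less than $k$.

\begin{theorem}\label{thm:occur}
If an ideal $\cI$ satisfies $\lo(\cI)\le m\le\hi(\cI)$, then the instances of type $\cI$ contain a nonempty open subset of $\Sy(\G)^{m+1}\times\R^m$.
\end{theorem}
\begin{proof}
Put $r_s=r_s(\cI)$. We first construct $\bX\in\cK$ satisfying Theorem~\ref{thm:ranks}(a). On a root clique $s$, take the Gram matrix of vectors in general position in $\R^{r_s}$. Suppose the block on $\C_s$ is built and $t$ is a new neighbor. By \eqref{balance}, the submatrix on each $T\subseteq\C_{st}$ has rank $\min(|T|,r_t)$. So the submatrix on $\C_{st}$ is the Gram matrix of vectors in general position in $\R^{r_t}$. Add generic vectors for $\C_t\setminus\C_s$ to obtain the block on $\C_t$.

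Let $S=\sum_s\Pi_s$. By Lemmas~\ref{lem:tree}--\ref{lem:count},
\[
\rank S=n-|\cI|,\qquad\dim\Phi=\lo(\cI)\le m,\qquad\dim\Psi=D-\hi(\cI)\le D-m.
\]
A generic subspace $\cL$ of dimension $m$ therefore satisfies $\cL^\perp\cap\Phi=\cL\cap\Psi=\{0\}$. Let $A_1,\dots,A_m$ be a basis of it, and put $A_0=S$ and $b=\cA\bX$. Then $(\bX,S)$ is an optimal pair. Any optimal pair $(\bX',S')$ has $\bX'\bullet S=\bX\bullet S'=0$. By Lemma~\ref{lem:faces}(b), $\bX'-\bX\in\cL^\perp\cap\Phi$ and $S'-S\in\cL\cap\Psi$. So the pair is unique.

By Lemma~\ref{lem:stable} and Theorem~\ref{thm:ranks}, almost every nearby instance has some type $\cI'$ and an optimal pair close to $(\bX,S)$. Ranks do not drop under small perturbations. For the blocks this gives $\cI'\supseteq\cI$, and for $S$ it gives $|\cI'|\le|\cI|$. Hence $\cI'=\cI$. The instances of type $\cI$ form a semialgebraic set of positive measure, and such a set has interior points.
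\end{proof}

\section{Primal Degeneracy \& Dual Non-uniqueness for Generic Data}\label{sec:degen}

\subsection{Degeneracy that Survives Perturbation}

We first consider an original SDP that is as regular as possible.

\begin{assumption}\label{ass:regular}
The SDP \eqref{sdp} has a unique solution $X^*$, of rank $r$, and a unique optimal pair $(\pi(X^*),S^*)$, with $\rank S^*=n-r$.
\end{assumption}

By~\cite{AHO97}, this amounts to strict complementarity with primal and dual nondegeneracy. By Lemma~\ref{lem:chordal}(a) and uniqueness, some block of $X^*$ has rank $r$. Call its clique $\C_1$ and root $\cT$ there. For an edge $(s,t)$, let $\rho_{st}$ be the minimum of $r$ and the overlap sizes on the path from the root up to and including $(s,t)$. A \emph{bottleneck} is an overlap that lies on the path from the root to a larger overlap.

\begin{theorem}\label{thm:stable}
Suppose Assumption~\ref{ass:regular} holds, and put $\delta^*=\sum_{st}\tau(n_{st}-\rho_{st})$. In a neighborhood of the data in $\Sy(\G)^{m+1}\times\R^m$, every instance has deficiency at least $\delta^*$ at its solutions, and almost every instance has deficiency exactly $\delta^*$. In particular:
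\begin{enumerate}[(a)]
\item if $r<n_{st}$ for some edge, or there is a bottleneck, then the conversion SDP is primal degenerate for all nearby data;
\item otherwise it is primal nondegenerate for almost all nearby data.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $X$ and $S$ be optimal for nearby data. By Lemma~\ref{lem:stable}, $\rank X_1\ge r$ and $\rank S\ge n-r$. Since $XS=0$, both are equalities. Hence $\range X=\ker S$, and no nonzero vector of $\ker S$ vanishes on $\C_1$.

Let $T$ be an overlap on the path to $(s,t)$, and let $q\in\ker S$ vanish on $T$. Write $q=q'+q''$ with $q'$ supported on the root side of $T$ and $q''$ on the far side. No edge of $\G$ joins their supports, so $0=q^\top Sq=q'^\top Sq'+q''^\top Sq''$. Thus $q''\in\ker S$. As $q''$ vanishes on $\C_1$, it is zero, and so $q$ vanishes on $\C_{st}$. This gives $r_{st}\le|T|$, and therefore $r_{st}\le\rho_{st}$. By Lemma~\ref{lem:faces}(c), $\delta\ge\delta^*$.

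Almost every nearby instance has a type $\cI$, with $|\cI|=r=r_1(\cI)$. So $\cI$ consists of the components of levels $1,\dots,r$ containing the root. The one of level $k$ contains $(s,t)$ exactly when all overlaps on the path have size at least $k$. Hence $r_{st}=\rho_{st}$ and $\delta=\delta^*$.
\end{proof}

The first condition in (a) is that of Raghunathan and Knyazev~\cite[Theorem 1]{RK15}. Bottlenecks are thus the only further stable cause of degeneracy.

\subsection{Thresholds on the Number of Constraints}

Let $\G$ have at least two maximal cliques, and let $\cI_0$ be the ideal of components that contain an edge of $\cT$. By Theorem~\ref{thm:ranks}(d), type $\cI$ has $\delta=0$ if and only if $\cI\supseteq\cI_0$. For a component $B$, let $\cI_B$ be the ideal of all components other than $B$ and its descendants. Put
\[
m_-=\lo(\cI_0),\qquad m_+=\max_{B\in\cI_0}\hi(\cI_B).
\]

\begin{theorem}\label{thm:threshold}
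Fix $A_1,\dots,A_m$. For almost all $(A_0,b)$ such that \eqref{sdp} has an optimal solution, the conversion SDP is primal degenerate if $m<m_-$ and primal nondegenerate if $m>m_+$. If $m_-\le m\le m_+$, each behavior occurs on a nonempty open set of data $(A_0,\dots,A_m,b)$.
\end{theorem}
\begin{proof}
Both $\lo$ and $\hi$ increase with the ideal. An ideal that does not contain $\cI_0$ lies in some $\cI_B$ with $B\in\cI_0$. The first claim thus follows from Theorem~\ref{thm:ranks}(c).

Now let $\cI$ and $\cI\cup\{B\}$ be distinct ideals, and let $v$ be a clique of $B$. For the ranks of $\cI$ we have $r_v=k(B)-1<n_v$. By Lemma~\ref{lem:count} and \eqref{euler},
\[
\hi(\cI)-\lo(\cI)=\sum_sr_s(n_s-r_s)-\sum_{st}r_{st}(n_{st}-r_{st})\ge r_v(n_v-r_v)\ge k(B)-1.
\]
Here each edge term is bounded by the term of its endpoint farther from $v$. Hence $\lo(\cI\cup\{B\})\le\hi(\cI)+1$. So when an ideal grows one component at a time, the intervals $[\lo,\hi]$ skip no integer. Grow $\cI_0$ to the set of all components, and grow the empty ideal to an $\cI_B$ attaining $m_+$. The first sequence covers $[m_-,D]$ by nondegenerate types. The second covers $[0,m_+]$ by degenerate types. Theorem~\ref{thm:occur} finishes the proof.
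\end{proof}

\subsection{Non-unique Multipliers and Ill-conditioning in IPM}

On the central path of \eqref{conv} we have $X_s(\mu)S_s(\mu)=\mu I$. The Schur complement matrix $M(\mu)$ is defined by
\[
u^\top M(\mu)u=\sum_s\operatorname{tr}\bigl(W_s(u)X_s(\mu)W_s(u)S_s(\mu)^{-1}\bigr).
\]
The estimates in the next proof are of a known kind~\cite{AHO98,LSZ98,Toh04}. What Theorem~\ref{thm:ranks} adds is the value of $\delta$.

\begin{theorem}\label{thm:cond}
Consider an instance of type $\cI$ with $b\neq0$, and let $\delta$ be as in Theorem~\ref{thm:ranks}(d). The optimal multipliers of \eqref{conv} form a convex set of dimension $\delta$. As $\mu\to0$, exactly $\delta$ eigenvalues of $M(\mu)$ are $\Theta(\mu)$ and the others are bounded away from zero. The condition number is $\Theta(1/\mu^2)$ if $\delta>0$ and $O(1/\mu)$ if $\delta=0$.
\end{theorem}
\begin{proof}
Since $\range S=\sum_sU_s$, the matrix $S-\epsilon\sum_s\Pi_s$ lies in $\cK^*$ for small $\epsilon>0$. Applying Lemma~\ref{lem:faces}(b) to it gives $S=\sum_sS_s^*$ with $S_s^*\succeq0$ and $\range S_s^*=U_s$. Let $u^*$ be the corresponding multiplier. A multiplier is optimal exactly when its slack matrices are positive semidefinite and lie in $\Sym(U_s)$. So the optimal multipliers lie in $u^*+\cD$ and contain a neighborhood of $u^*$ in that space.

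Collect the blocks into block diagonal matrices $X^*,S^*,\Pi,W$, where $X^*$ has the blocks of $\bX$. By Lemmas~\ref{lem:stable} and~\ref{lem:chordal}, \eqref{conv} and its dual have strictly feasible points $X^\circ,S^\circ$. For $\mu\le\frac12$ put $\hat X=(1-\mu)X^*+\mu X^\circ$ and $\hat S=(1-\mu)S^*+\mu S^\circ$. Write $\asymp$ for two-sided bounds in the semidefinite order with constants independent of $\mu$. Then
\[
\hat X\asymp\mu\hat S^{-1}\asymp(I-\Pi)+\mu\Pi.
\]
Feasibility gives $X(\mu)\bullet\hat S+\hat X\bullet S(\mu)=X(\mu)\bullet S(\mu)+\hat X\bullet\hat S\le c\mu$ for a constant $c$. Hence $X(\mu)\preceq c\mu\hat S^{-1}$ and $\mu X(\mu)^{-1}\preceq c\mu\hat X^{-1}$. Thus $X(\mu)\asymp(I-\Pi)+\mu\Pi$, and in the Frobenius norm
\[
u^\top M(\mu)u\asymp\mu^{-1}\|(I-\Pi)W(I-\Pi)\|^2+\|(I-\Pi)W\Pi\|^2+\mu\|\Pi W\Pi\|^2.
\]
The map $u\mapsto W$ is injective, and the first two terms both vanish exactly on $\cD$. The first term is not identically zero, because $W\bullet X^*=\alpha^\top b$. The claims now follow from the Courant--Fischer theorem.
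\end{proof}

\subsection{Clique Merging for Random MAXCUT}

The MAXCUT relaxation is \eqref{sdp} with $m=n$, $A_p=e_pe_p^\top$ and $b_p=1$. It is primal nondegenerate at every feasible $X$, since no nonzero diagonal matrix annihilates $X$.

Theorem~\ref{thm:ranks} applies to it for almost all edge weights. Indeed, for $b>0$ a congruence by $R=\diag(\sqrt{b_1},\dots,\sqrt{b_n})$ turns the instance $(A_0,b)$ into the MAXCUT instance with cost $RA_0R$, and the diagonal of the cost does not affect the optimal pairs. A set of exceptional weights of positive measure would thus give a set of exceptional $(A_0,b)$ of positive measure.

\begin{assumption}\label{ass:random}
The graph $\G$ is connected and chordal, with $n\ge2$ and maximum degree at most $d$. The entries of $A_0$ on its edges are independent and have densities that are at least $\theta>0$ on $[-1,1]$.
\end{assumption}

Standard Gaussian weights are an example. Put $h=\tau(d+1)+d+1$.

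\begin{lemma}\label{lem:large}
Suppose Assumption~\ref{ass:random} holds and let $\cI$ be the type of the instance. There is $c=c(d,\theta)>0$ such that $\Pr(B\notin\cI)\le e^{-c\,n(B)}$ for every component with $n(B)\ge h$.
\end{lemma}
\begin{proof}
Let $k=k(B)\le d+1$. By Theorem~\ref{thm:ranks}, $B\in\cI$ as soon as one clique of $B$ has a block of rank at least $k$. We give a local event that forces this.

Start from a clique of $B$ containing a vertex $v$. Add neighboring cliques of $B$ until their union $V$ has at least $\tau(k)$ vertices, so that $|V|\le h$. Choose unit vectors $y_i\in\R^k$, $i\in V$, in general position and such that the matrices $y_iy_i^\top$ span $\Sy^k$. Let $Y$ be their Gram matrix. Let $H$ be the sum, over the chosen cliques, of the projectors onto the kernels of the blocks of $Y$. By Lemma~\ref{lem:tree} and \eqref{euler}, $\rank H=|V|-k$.

It follows that a matrix $Y'\succeq0$ on $V$ with $H\bullet Y'=0$ has entries $y_i^\top Ry_j$ for some $R\in\Sy^k$. If $Y'$ has unit diagonal, then $R=I$ and $Y'=Y$. By compactness there is $\eta>0$ such that every $Y'\succeq0$ with unit diagonal and $H\bullet Y'\le\eta$ has rank at least $k$ on the first clique.

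Put $\epsilon=\min(\frac12,\eta/(4dh^2))$. Consider the event that $|(A_0)_{ij}-H_{ij}/h|\le\epsilon$ on each of the at most $dh$ edges meeting $V$. There are at most $h$ chosen cliques, and off-diagonal entries of a projector have modulus at most $\frac12$. So these intervals lie in $[-1,1]$, and the event has probability at least $(2\epsilon\theta)^{dh}$. On this event, compare an optimal $X$ with the block diagonal matrix $X'$ that equals $Y$ on $V$ and $X$ on the complement of $V$:
\[
0\ge A_0\bullet(X-X')\ge H\bullet X/h-4dh\epsilon.
\]
Hence $H\bullet X\le\eta$, and $B\in\cI$.

Up to relabeling there are finitely many choices of $k$ and of cliques on at most $h$ vertices. The event therefore has probability at least some $\gamma=\gamma(d,\theta)>0$. We can greedily choose at least $n(B)/(d+1)^{2h}$ vertices $v$ at mutual distance more than $2h$. Their events involve disjoint sets of edges and are independent. Take $c=\gamma/(d+1)^{2h}$.
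\end{proof}

\begin{theorem}\label{thm:maxcut}
\begin{enumerate}[(a)]
\item Suppose Assumption~\ref{ass:random} holds. Then $\G$ has a chordal extension, depending only on $\G,d,\theta$, whose cliques have size at most $C(d,\theta)\log n$ and whose conversion SDP is primal nondegenerate at every solution with probability at least $1-1/n$.
\item For each $\theta\in(0,\frac12]$ there are $c'>0$ and arbitrarily large connected chordal graphs of maximum degree $4$ with the following property under Assumption~\ref{ass:random}. With probability tending to $1$, every chordal extension with cliques of size less than $c'\log n$ gives a conversion SDP that is primal degenerate at every solution.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $L=\max(h,(2/c)\log n)$. Contract each edge of $\cT$ that lies in a component with fewer than $L$ vertices, merging the corresponding cliques. Since components are nested or share no clique, each merged set has at most $L$ vertices. The contracted tree is a clique tree of a chordal extension of $\G$, and its edges keep their overlaps.

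There are $n$ components. By Lemma~\ref{lem:large}, with probability at least $1-1/n$ all those with at least $L$ vertices belong to $\cI$. A remaining edge $(s,t)$ lies in such a component of level $n_{st}$. So its overlap is nonsingular in every solution, by Theorem~\ref{thm:ranks}(a). Lemma~\ref{lem:faces}(c), applied to the extension, gives $\delta=0$.

(b) For $L\ge3$, take the graph on $1,\dots,L$ in which distinct $i,j$ are adjacent if $|i-j|\le2$. Chain $\lceil\theta^{-3L}\rceil$ copies by identifying the last vertex of each with the first vertex of the next. Then $L\ge c'\log n$ for some $c'=c'(\theta)>0$. Each copy independently has only negative weights with probability at least $\theta^{2L}$. So some copy does, with probability at least $1-\exp(-\theta^{-L})$.

In every solution, all Gram vectors of this copy are equal. Otherwise we could make them equal to the first one and rotate the later copies to match, which lowers the cost.

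Take a clique tree of any chordal extension, and suppose that no overlap contains two vertices of this copy. The copy is $2$-connected, so for each tree edge its vertices outside the overlap lie on one side. Direct the edge toward that side. A clique with no outgoing edge then contains the whole copy. If all cliques have fewer than $L$ vertices, some overlap must therefore contain two vertices of the copy. It is singular, and $\delta>0$ by Lemma~\ref{lem:faces}(c).
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Band Matrices}

Let distinct $i,j$ be adjacent if $|i-j|\le w$, where $n\ge w+2$. The connectivity tree is a path of $w$ components, each covering all $n$ vertices, followed by $n-w$ leaves. For generic data, either all blocks have the same rank $r<w$ and every overlap is singular, or all blocks have rank $w$ or $w+1$ and no overlap is singular. The thresholds are
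\[
m_-=\tau(w),\qquad m_+=(w-1)n-\tfrac12(w-1)(w-2).
\]
The chordal extension in the example of~\cite{RK15} has $n=4$, $w=2$ and $m=4$. Here $m_-=3$ and $m_+=4$. That example thus has the largest number of constraints for which degeneracy can hold on an open set of data.

\subsection{Degeneracy without Low Rank}

Take the cliques $\{1,2,3\},\{2,3,4\},\{4,5,6\},\{5,6,7\}$, with overlaps of sizes $2,1,2$. The root of the connectivity tree has two children, covering $\{1,\dots,4\}$ and $\{4,\dots,7\}$, and each has two leaves. Only $26$ of the $256$ vectors in $\{0,1,2,3\}^4$ come from ideals. We have $D=17$, $m_-=5$ and $m_+=12$.

The chain formed by the root and its first child has ranks $(2,2,1,1)$. It occurs on an open set of data for $3\le m\le10$. On this set the original SDP has a unique nondegenerate solution of rank $2$, which is at least the size of every overlap. Still $\delta=1$, because the middle overlap is a bottleneck.

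\subsection{The Role of Fill-in}

Let $\mathsf H$ consist of cliques on $\{1,\dots,4\}$ and $\{5,\dots,8\}$ and the four edges $\{i,i+4\}$. The band graph $\G$ with $w=4$ is a chordal extension with six fill-in edges. The configuration below is adapted from the theory of orthogonal representations~\cite{LSS89}. Put
\[
P=\begin{bmatrix}P_1&0\\0&P_2\end{bmatrix},\qquad
P_1^\top=\begin{bmatrix}1&0&1&1\\0&1&1&-1\end{bmatrix},\qquad
P_2^\top=\begin{bmatrix}1&0&1&1\\0&1&1&2\end{bmatrix}.
\]
Let $X^*=PP^\top$, and let $A_0=S^*$ be the projector onto $\ker X^*$. The ten constraints fix the entries $11,22,33,55,66,77,15,26,37,48$ at their values in $X^*$. The matrices $P^\top A_pP$, $p=1,\dots,10$, form a basis of $\Sy^4$. Hence Assumption~\ref{ass:regular} holds with $r=4$. The block ranks are $(3,4,4,3)$, which violates \eqref{balance}.

This persists under all small perturbations of the data within $\Sy(\mathsf H)$. The map $W\mapsto P^\top WP$ from $\Sy(\mathsf H)$ to $\Sy^4$ is onto. So, by transversality, the rank $4$ matrices of $\Sy(\mathsf H)$ near $S^*$ form a manifold of dimension $24-10=14$. The block diagonal matrices with two $4\times4$ blocks of rank $2$ form a submanifold of dimension $7+7=14$, and the two agree near $S^*$. The perturbed dual solution has rank $4$, as in the proof of Theorem~\ref{thm:stable}, so it has this block form. The primal solution then has rank $2$ on $\{1,\dots,4\}$, and the overlap $\{2,3,4,5\}$ stays singular.

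On the other hand, $\delta^*=0$. By Theorem~\ref{thm:stable}, almost every small perturbation within $\Sy(\G)$ makes the conversion nondegenerate. Genericity on the fill-in is therefore needed in Theorem~\ref{thm:ranks}, and perturbing the fill-in can remove a degeneracy that perturbing the original pattern cannot.

\section{Conclusions \& Future Work}\label{sec:concl}

We determined the block ranks that occur for generic data on a chordal pattern. They correspond to the ideals of the connectivity tree that satisfy \eqref{range}. This extends the Pataki range to chordal SDPs and turns the sufficient condition of Raghunathan and Knyazev into an exact criterion for stable degeneracy.

Two questions remain open. First, our results concern exact ranks. A nonsingular overlap may have very small eigenvalues, and the constant in Theorem~\ref{thm:maxcut} is far too large for practical use. Lower bounds on these eigenvalues would show at which $\mu$ the two regimes of Theorem~\ref{thm:cond} separate. Second, we have no classification for data that are generic only on a non-chordal pattern, where the last example shows that further rank vectors appear.

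\end{document}
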